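# When Does a Nash Equilibrium Approximator Need Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many training games are needed to learn a map from payoffs to approximate Nash equilibria. The known agnostic PAC bound grows with the metric entropy of the hypothesis class. For $\Lambda$-Lipschitz approximators it is roughly $(\Lambda/\epsilon)^{n|A|}$, where $n|A|$ is the number of payoff entries. We show that once $\Lambda$ exceeds a polynomial in $\ln|A|$ and $1/\epsilon$, the same class is properly learnable from $O(\ln(2/\delta)/\epsilon)$ games under every distribution. This is optimal for small $\delta$, and empirical risk minimization can need exponentially more. We also prove that the transition is sharp: slightly above a critical accuracy the sample complexity does not depend on the game size, and slightly below it the sample complexity is exponential.

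## 1 Introduction

A Nash equilibrium (NE) is a strategy profile from which no player gains by deviating. One always exists (Nash, 1950), but finding one is PPAD-hard (Daskalakis et al., 2009). When many related games must be solved, an alternative is to train an *NE approximator*, which reads the payoffs and outputs a profile.

Duan et al. (2021) proved that NE approximators are agnostic PAC learnable. For a class $\mathcal H$ with covering numbers $\mathcal N(\mathcal H,r)$, their main theorem gives excess risk $\epsilon$ with probability $1-\delta$ from

$$
O\!\left(\frac{\ln \mathcal N(\mathcal H,\epsilon/6)+\ln(2/\delta)}{\epsilon^2}\right) \tag{1}
$$

games. They apply it to $\Lambda$-Lipschitz approximators, which model networks with bounded weights. For $k\times k$ games the resulting bound exceeds $(\Lambda/\epsilon)^{2k^2}$. They also ask whether a class of limited complexity can be realizable, given that equilibria depend discontinuously on payoffs.

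We improve (1) with the same loss and no assumption on the distribution. Our learner is proper, meaning that it outputs a member of $\mathcal H$. The relevant parameter is the worst-case approximation error $V(\mathcal H)\le 1$ of the class. For every class,

$$
O\!\left(\frac{V(\mathcal H)+\epsilon}{\epsilon^2}\Big(\mathbf 1[\epsilon<2V(\mathcal H)]\,\ln \mathcal N(\mathcal H,\epsilon/6)+\ln\frac2\delta\Big)\right) \tag{2}
$$

games suffice. This step is elementary. The main work is in two results about the value $V_\Lambda$ of this parameter for the class of all $\Lambda$-Lipschitz approximators.

First, $V_\Lambda$ is small even for modest $\Lambda$. In $k\times k$ games, a Lipschitz constant of order $\epsilon^{-3}\ln^2k\,\ln^2(2/\epsilon)$ gives $V_\Lambda\le\epsilon/2$. From that point on, the bound $(\Lambda/\epsilon)^{2k^2}$ improves to $O(\ln(2/\delta)/\epsilon)$. This also answers the approximate form of the realizability question.

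Second, $V_\Lambda$ is exactly where the exponential dependence disappears. Fix any $\gamma>0$. At accuracy $\epsilon\ge(1+\gamma)V_\Lambda$, $O(\ln(2/\delta)/\epsilon)$ games suffice. At accuracy $\epsilon\le(1-\gamma)V_\Lambda$, every learner needs exponentially many, provided $\Lambda/n$ exceeds a constant depending on $\gamma$. In particular, enlarging the hypothesis class can make it exponentially easier to learn.

Section 2 reviews earlier work, and Sections 3 and 4 fix the model. Section 5 states the results, Section 6 applies them to ReLU networks, and Section 7 concludes. Proofs are in the Appendix.

## 2 Related Work

**Learnability of equilibrium approximators.** The closest work is Duan et al. (2021). Duan, Ma and Deng (2023) extend its bounds to correlated and coarse correlated equilibria, and show that imposing equivariance does not increase covering numbers. Goktas et al. (2023) give a covering-number analysis for generalized equilibria. All three rely on uniform convergence over the class, which cannot give our bound (Proposition 5.9). We know of no earlier bound for Lipschitz NE approximators that avoids exponential dependence on the game size.

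**Small-support equilibria.** Sampling from an equilibrium yields an approximate equilibrium of logarithmic support (Althöfer, 1994; Lipton et al., 2003; Babichenko et al., 2014). We need a version that holds at all scales simultaneously. We prove it with the averaging argument that Hoeffding (1963) used for U-statistics.

**Lipschitz selection and random partitions.** Epasto et al. (2020) determine how smoothly one can select an approximate maximum. Theorem 5.6(a) is the analogue for games of their lower bound. An average of near-maximizers is a near-maximizer, but an average of approximate equilibria need not be an approximate equilibrium, so our upper bound needs a different method. It builds Lipschitz maps from random partitions, as in Lee and Naor (2005), using the exponential shifts of Miller et al. (2013).

**Other techniques.** Drawing candidates before seeing the data is the idea behind the probabilistic representations of Beimel et al. (2013). The factor $V+\epsilon$ in (2) is the usual gain from multiplicative Chernoff bounds. Theorem 5.6(b) combines the simulation of gates by players (Daskalakis et al., 2009) with oscillation counting (Telgarsky, 2016).

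## 3 Game Theory Preliminaries

**Normal-form games.** There are $n\ge2$ players, each with action set $A_i=\{1,\dots,k\}$, where $k\ge2$. Let $A=\prod_iA_i$. A game is a tuple $u=(u_1,\dots,u_n)$ of functions $u_i:A\to[0,1]$. The games form the cube $\mathcal U=[0,1]^d$, where $d=n|A|$, with the maximum norm $\|\cdot\|_{\max}$.

A profile $\sigma=(\sigma_1,\dots,\sigma_n)$ consists of independent mixed strategies, and $u_i(\sigma)$ is the expected payoff of player $i$. We write $\|\sigma-\sigma'\|_1=\sum_i\|\sigma_i-\sigma_i'\|_1$, which is at most $2n$.

**Nash approximation loss.** The *regret* of player $i$ is $\max_{a_i}u_i(a_i,\sigma_{-i})-u_i(\sigma)$. The loss $\ell(\sigma,u)\in[0,1]$ is the largest regret of any player. It vanishes exactly at Nash equilibria. Duan et al. (2021) prove that

$$
|\ell(\sigma,u)-\ell(\sigma',v)|\le 2\|\sigma-\sigma'\|_1+2\|u-v\|_{\max}. \tag{3}
$$

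Throughout, $c$ and $C$ denote positive absolute constants, and $\epsilon,\delta\in(0,1)$.

## 4 Learning Framework

An approximator is a measurable map $h$ from games to profiles. Its risk under a distribution $\mathcal D$ on $\mathcal U$ is $L_{\mathcal D}(h)=\mathbb E_{u\sim\mathcal D}\,\ell(h(u),u)$. Its empirical risk $L_S(h)$ is its average loss on a sample $S$.

**Definition 4.1 (Sample complexity).** $m_{\mathcal H}(\epsilon,\delta)$ is the least $m$ for which some learner, possibly randomized, has the following property. For every $\mathcal D$, given $m$ independent games from $\mathcal D$, it outputs $\hat h\in\mathcal H$ such that, with probability at least $1-\delta$,
$$L_{\mathcal D}(\hat h)\le\inf_{h\in\mathcal H}L_{\mathcal D}(h)+\epsilon .$$

The requirement $\hat h\in\mathcal H$ matters, because an unrestricted learner could output an exact solver.

Let $\mathcal N(\mathcal H,r)$ be the least number of balls of radius $r$ that cover $\mathcal H$ in the distance $\sup_u\|h(u)-h'(u)\|_1$. We consider classes for which it is finite for every $r>0$. For $\Lambda\ge1$, let
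$$\mathcal H_\Lambda=\{h:\ \|h(u)-h(v)\|_1\le\Lambda\|u-v\|_{\max}\text{ for all }u,v\in\mathcal U\}.$$
Duan et al. (2021) show that, for $0<r\le1$,

$$
\ln\mathcal N(\mathcal H_\Lambda,r)\le\lceil 4\Lambda/r\rceil^{d}\,nk\ln(Cn/r). \tag{4}
$$

**Definition 4.2 (Critical accuracy).** We set
$$V(\mathcal H)=\sup_{\mathcal D}\inf_{h\in\mathcal H}L_{\mathcal D}(h).$$
We abbreviate $V_\Lambda=V(\mathcal H_\Lambda)$ and $m_\Lambda=m_{\mathcal H_\Lambda}$.

Above the critical accuracy, we use the data only to choose among a few random candidates.

> **Algorithm 1.** Input: a distribution $\mu$ on $\mathcal H$, an integer $K$ and a sample $S$.
>
> 1. Draw $h_1,\dots,h_K$ from $\mu$, independently of each other and of $S$.
> 2. Output a candidate with the least empirical risk on $S$.

## 5 Theoretical Learnability Results

We first prove (2), then estimate $V_\Lambda$, and finally show that the threshold is sharp.

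### 5.1 Agnostic PAC Bound for General Classes

The first lemma is a minimax statement, and it supplies the distribution $\mu$. The second controls the selection step.

**Lemma 5.1.** For every $V'>V(\mathcal H)$ there is a finitely supported distribution $\mu$ on $\mathcal H$ such that $\mathbb E_{h\sim\mu}\,\ell(h(u),u)\le V'$ for every game $u$.

**Lemma 5.2.** Let $0\le a<b$. Suppose a fixed list of $K$ approximators contains one of risk at most $a$. Then, on $m$ independent games, every empirical minimizer in the list has risk at most $b$, except with probability at most $K\exp(-m(b-a)^2/(8b))$.

**Theorem 5.3.** Let $V=V(\mathcal H)$.

(a) For every $\epsilon$,
$$m_{\mathcal H}(\epsilon,\delta)\le\Big\lceil\frac{72(V+\epsilon)}{\epsilon^2}\ln\frac{\mathcal N(\mathcal H,\epsilon/6)}{\delta}\Big\rceil .$$

(b) Let $\gamma\in(0,1]$ and $K=\lceil 6\gamma^{-1}\ln(2/\delta)\rceil$. If $\epsilon\ge(1+\gamma)V$, then
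$$m_{\mathcal H}(\epsilon,\delta)\le\Big\lceil\frac{288}{\gamma^2\epsilon}\ln\frac{2K}{\delta}\Big\rceil .$$
In this case the learner achieves total risk at most $\epsilon$.

Part (a), together with part (b) at $\gamma=1$, gives (2).

### 5.2 Approximation Power of Lipschitz Approximators

To bound $V_\Lambda$, we construct a random Lipschitz approximator whose expected loss is small on every game. It selects a branch of a tree of increasingly accurate profiles. Near a tie between two branches, it retreats continuously towards their common ancestor. Ties are more likely deep in the tree, but there the retreat costs less.

**Lemma 5.4.** Consider a finite rooted tree with all leaves at depth $J\ge1$ and with $M_j\ge2$ nodes at each depth $j\ge1$. Each node $x$ carries a profile $\sigma^x$. For a leaf $\omega$, let $\omega_j$ be its ancestor at depth $j$. Let $1=r_0\ge r_1\ge\dots\ge r_J>0$. Suppose each leaf has a $2$-Lipschitz function $f_\omega:\mathcal U\to\mathbb R$ such that, for every game $u$:

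1. $\min_\omega f_\omega(u)\le0$.
2. $\ell(\sigma,u)\le r_j+f_\omega(u)$ for every leaf $\omega$, every $j\ge1$ and every $\sigma\in\operatorname{conv}\{\sigma^{\omega_j},\dots,\sigma^{\omega_J}\}$.

Then there is a random $h\in\mathcal H_\Lambda$ such that, for every game $u$,
$$\mathbb E\,\ell(h(u),u)\le r_J+2\sum_{j=1}^J\sqrt{\frac{8nJ\,r_{j-1}(1+\ln M_j)}{\Lambda}} .$$

We apply the lemma to a grid of profiles and to a tree of empirical profiles.

**Theorem 5.5 (Approximate realizability).** For a sufficiently large absolute constant $C$, let
$$\Lambda_0(\epsilon)=Cn^2\min\left\{\frac{k\ln(nk/\epsilon)}{\epsilon^2},\ \frac{(n+\ln k)\ln k\,\ln^2(2/\epsilon)}{\epsilon^3}\right\}.$$
If $\Lambda\ge\Lambda_0(\epsilon)$, there is an explicit random $h\in\mathcal H_\Lambda$ with $\mathbb E\,\ell(h(u),u)\le\epsilon$ for every game $u$. In particular, $V_\Lambda\le\epsilon$.

Since $\ln|A|=n\ln k$, we always have $\Lambda_0(\epsilon)=O(\epsilon^{-3}\ln^3|A|\,\ln^2(2/\epsilon))$. The next theorem shows that polynomial dependence on both $\ln|A|$ and $1/\epsilon$ is necessary.

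**Theorem 5.6.**

(a) For all $\Lambda\ge1$, we have $V_\Lambda\ge\frac14\min\{1,\ n\lfloor\log_2k\rfloor/\Lambda\}$.

(b) If $4\le\Lambda\le|A|^{1/12}$, then $V_\Lambda\ge c\big/\sqrt{\Lambda\ln\min\{k,\Lambda\}}$.

For example, take $k=2$ and $n=\lceil12\log_2\Lambda\rceil$. Then Theorems 5.5 and 5.6 give $V_\Lambda=\Lambda^{-1/2}$ up to logarithmic factors. So the exponent $2$ in the first term of $\Lambda_0$ cannot be lowered.

### 5.3 A Sharp Threshold for Learnability

**Theorem 5.7 (Sharp threshold).** Let $V=V_\Lambda$ and $\gamma\in(0,1]$.

(a) If $\epsilon\ge(1+\gamma)V$, then
$$m_\Lambda(\epsilon,\delta)=O\Big(\frac1{\gamma^2\epsilon}\ln\frac2{\gamma\delta}\Big).$$

(b) If $\epsilon\le1/288$, then
$$m_\Lambda(\epsilon,\delta)\ge\frac1{288\,\epsilon}\ln\frac1{432\Lambda\delta}.$$

(c) Let
$$B=\max\Big\{\Big(\frac{\gamma V\Lambda}{128n}\Big)^{n|A|},\ V^2\Big(\frac{\gamma\Lambda}{64n}\Big)^{n|A|/k}\Big\}.$$
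Suppose $B\ge2^{14}\gamma^{-3}$, which holds whenever $\Lambda\ge2^{21}n\gamma^{-4}$. If $\epsilon\le(1-\gamma)V$, then
$$m_\Lambda(\epsilon,1/2)>\frac{\gamma^2B}{256\,V}.$$

Inserting the estimates of $V_\Lambda$ gives the following statements.

**Corollary 5.8.**

(a) If $\Lambda\ge\Lambda_0(\epsilon/2)$, then $m_\Lambda(\epsilon,\delta)=O(\ln(2/\delta)/\epsilon)$. This is tight up to an absolute constant when $\epsilon\le1/288$ and $\delta\le(432\Lambda)^{-2}$.

(b) Let $n=2$, $k\ge C$ and $\epsilon\le1/8$. If $C\le\Lambda\le\lfloor\log_2k\rfloor/(4\epsilon)$, then $m_\Lambda(\epsilon,1/2)\ge2^{k^2}$.

(c) If $\max\{C,n^3\}\le\Lambda\le|A|^{1/12}$ and $1/\Lambda\le\epsilon\le V_\Lambda/2$, then $m_\Lambda(\epsilon,1/2)=\Lambda^{\Theta(n|A|)}$.

Thus, in $k\times k$ games at a fixed small accuracy, raising $\Lambda$ from order $\ln k$ to order $\ln^2k$ lowers the sample complexity from at least $2^{k^2}$ to a constant.

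The bound (1) is proved for an arbitrary empirical risk minimizer. No sharper analysis of that rule could give Corollary 5.8(a).

**Proposition 5.9.** There is a distribution $\mathcal D$ with $\min_{h\in\mathcal H_\Lambda}L_{\mathcal D}(h)=0$ and the following property. For every sample $S$ from its support with $1\le|S|\le\frac12(\Lambda/(12n))^{n|A|}$, some $h\in\mathcal H_\Lambda$ has $L_S(h)=0$ and $L_{\mathcal D}(h)\ge1/6$.

## 6 Application: An Explicit Network Learner

The approximator of Theorem 5.5 is given by formula (5) in the Appendix. It is built from affine functions of the payoffs by sums, maxima and minima, so it is a ReLU network. Only its biases are random.

For fixed $n$ and $\epsilon$, the tree of empirical profiles has $k^{O(\ln k)}$ nodes. The network then has size $k^{O(\ln k)}$ and Lipschitz constant $O(\ln^2k)$. It can be constructed without solving any game.

Build this random network for accuracy $\epsilon/2$. Run Algorithm 1 with $K=\lceil6\ln(2/\delta)\rceil$ copies and $\lceil288\epsilon^{-1}\ln(2K/\delta)\rceil$ games. By the proof of Theorem 5.3(b) with $\gamma=1$, the output has risk at most $\epsilon$ with probability at least $1-\delta$. Hence *every* hypothesis class containing these networks is properly learnable from $O(\ln(2/\delta)/\epsilon)$ games, whatever its covering numbers.

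## 7 Conclusion

The sample complexity of Lipschitz NE approximators has a sharp threshold at $V_\Lambda$. Above it, the covering number drops out and the dependence on accuracy improves from $\epsilon^{-2}$ to $\epsilon^{-1}$. A Lipschitz constant polylogarithmic in the game size is enough to reach this regime. Below the threshold, exponentially many games are necessary.

Two limitations remain. The improvement in (2) is substantial only for classes with small $V(\mathcal H)$, and we do not show that networks of polynomial size have this property. Also, our estimates of $V_\Lambda$ do not match in general. For large two-player games, the critical Lipschitz constant has degree between $1$ and $2$ in $\ln k$, and between $2$ and $3$ in $1/\epsilon$.

## References

- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.
- Y. Babichenko, S. Barman and R. Peretz. Simple approximate equilibria in large games. *EC*, 2014.
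- A. Beimel, K. Nissim and U. Stemmer. Characterizing the sample complexity of private learners. *ITCS*, 2013.
- C. Daskalakis, P. Goldberg and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.
- Z. Duan, W. Huang, D. Zhang, Y. Du, J. Wang, Y. Yang and X. Deng. Is Nash equilibrium approximator learnable? arXiv:2108.07472, 2021.
- Z. Duan, Y. Ma and X. Deng. Are equivariant equilibrium approximators beneficial? arXiv:2301.11481, 2023.
- A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.
- D. Goktas, D. Parkes, I. Gemp, L. Marris, G. Piliouras, R. Elie, G. Lever and A. Tacchetti. Generative adversarial equilibrium solvers. arXiv:2302.06607, 2023.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
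- J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.
- R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. *EC*, 2003.
- G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- J. Nash. Equilibrium points in $n$-person games. *PNAS*, 1950.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

## Appendix A: Omitted Proofs

We use the following gluing fact twice.

**Lemma A.1.** Let $\phi_x:\mathcal U\to[0,1]$ be finitely many $\lambda$-Lipschitz functions, at most one of which is positive at any point. If $z_x$ are vectors with $\|z_x\|_1\le2n$, then $\sum_x\phi_xz_x$ is $2n\lambda$-Lipschitz.

*Proof.* The bound for a pair $u,v$ is immediate unless $\phi_x(u)>0$ and $\phi_y(v)>0$ with $x\ne y$. In that case, take the first point on the segment from $u$ to $v$ at which $\phi_x$ vanishes. By continuity, all the functions vanish there. Apply the immediate bound to the two pieces of the segment and add. ∎

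### A.1 Proof of Lemma 5.1

Choose $r>0$ with $V(\mathcal H)+2r\le V'$. Choose a finite $G\subseteq\mathcal H$ such that every member of $\mathcal H$ is within distance $r$ of $G$. Let $Q\subset\mathbb R^G$ be the convex hull of the vectors $(\ell(g(u),u))_{g\in G}$, for $u\in\mathcal U$.

Each point of $Q$ is the vector of risks under some distribution. By (3), it has a coordinate that is at most $V(\mathcal H)+2r$. So $Q$ is disjoint from the open orthant $\{z:z_g>V'\text{ for all }g\}$.

A hyperplane separating these two convex sets has a nonnegative normal, which we scale to a probability vector $\mu$. Then $\langle\mu,z\rangle\le V'$ for all $z\in Q$. ∎

### A.2 Proof of Lemma 5.2

We may assume $b<1$. Let $\tau=(a+b)/2$. We use the relative-entropy form of Hoeffding's inequality, together with $\mathrm{kl}(x\|y)\ge(x-y)^2/(2\max\{x,y\})$.

An approximator of risk at most $a$ has $L_S\ge\tau$ with probability at most $e^{-m\,\mathrm{kl}(\tau\|a)}$. One of risk above $b$ has $L_S\le\tau$ with probability at most $e^{-m\,\mathrm{kl}(\tau\|b)}$. Both divergences are at least $(b-a)^2/(8b)$. Take a union bound over one approximator of the first kind and all those of the second kind. ∎

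### A.3 Proof of Theorem 5.3

(a) Pick one member of $\mathcal H$ from each ball of a minimal $\epsilon/6$-cover. Every member of $\mathcal H$ is within $\epsilon/3$ of this list. Let $L^*=\inf_hL_{\mathcal D}(h)\le V$. By (3), the list contains an approximator of risk at most $L^*+2\epsilon/3$. Apply Lemma 5.2 with $a=L^*+2\epsilon/3$ and $b=L^*+\epsilon$.

(b) We have $V\le(1-\gamma/2)\epsilon$. Run Algorithm 1 with the distribution $\mu$ given by Lemma 5.1 for $V'=(1-\gamma/3)\epsilon$. Then $\mathbb E_\mu L_{\mathcal D}(h)\le V'$, and Markov's inequality gives
$$\mathbb P_\mu\big[L_{\mathcal D}(h)>(1-\gamma/6)\epsilon\big]\le\frac{1-\gamma/3}{1-\gamma/6}\le1-\frac\gamma6 .$$
So with probability at least $1-\delta/2$, some candidate has risk at most $a=(1-\gamma/6)\epsilon$. Condition on such a list and apply Lemma 5.2 with $b=\epsilon$. The failure probability is at most $Ke^{-m\gamma^2\epsilon/288}\le\delta/2$. ∎

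### A.4 Proof of Lemma 5.4

**Construction.** Put $w=8nJ/\Lambda$. Give each node $x$ at depth $j\ge1$ an independent exponential variable $Z_x$ with mean $\beta_j$, to be chosen later. Define the score of a leaf by
$$\psi_\omega(u)=f_\omega(u)-\sum_{j=1}^JZ_{\omega_j}.$$
For a node $x$ at depth $j\ge1$, define
$$g_x(u)=\min_{\omega:\,\omega_j\ne x}\psi_\omega(u)-\min_{\omega:\,\omega_j=x}\psi_\omega(u),\qquad \phi_x(u)=\min\Big\{1,\frac{\max\{g_x(u),0\}}{w}\Big\}.$$
The approximator is

$$
h(u)=\sigma^{\mathrm{root}}+\sum_{x\ne\mathrm{root}}\phi_x(u)\big(\sigma^x-\sigma^{\mathrm{parent}(x)}\big). \tag{5}
$$

**Membership in $\mathcal H_\Lambda$.** Each $\phi_x$ is $(4/w)$-Lipschitz. At each depth, at most one of them is positive at a given game. By Lemma A.1, $h$ is Lipschitz with constant $8nJ/w=\Lambda$.

Fix $u$ and let $\omega$ be a leaf of least score. Only the nodes $\omega_j$ can have $g_x(u)>0$. Moreover $g_{\omega_j}(u)$ is nonincreasing in $j$, because its first minimum ranges over a growing set and its second equals $\psi_\omega(u)$.

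Write $\phi_j=\phi_{\omega_j}(u)$, with $\phi_0=1$ and $\phi_{J+1}=0$. Then
$$h(u)=\sum_{j=0}^J(\phi_j-\phi_{j+1})\,\sigma^{\omega_j}.$$
This is a convex combination, so $h(u)$ is a profile.

**Loss.** Let $j^*$ be the largest index with $\phi_{j^*}=1$. Then $h(u)\in\operatorname{conv}\{\sigma^{\omega_{j^*}},\dots,\sigma^{\omega_J}\}$.

Let $W_j$ be the largest $Z_x$ at depth $j$. Condition 1 gives $\psi_\omega(u)\le0$, and hence $f_\omega(u)\le\sum_jW_j$. Condition 2, or the bound $\ell\le1$ when $j^*=0$, now gives
$$\ell(h(u),u)\le r_{j^*}+\sum_{j=1}^JW_j\le r_J+\sum_{j=1}^J\big(r_{j-1}\mathbf 1[\phi_j<1]+W_j\big).$$
The expected maximum of $M_j$ independent exponentials satisfies $\mathbb EW_j\le\beta_j(1+\ln M_j)$.

For $x$ at depth $j$, the variable $g_x(u)$ equals $Z_x$ plus a term independent of $Z_x$. Also $\mathbb P[Z_x\ge t+w]\ge e^{-w/\beta_j}\,\mathbb P[Z_x\ge t]$ for every real $t$. Summing over the nodes at depth $j$,
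$$\mathbb P[\phi_j=1]=\sum_x\mathbb P[g_x(u)\ge w]\ge e^{-w/\beta_j}\sum_x\mathbb P[g_x(u)\ge0]\ge1-\frac w{\beta_j}.$$
Therefore
$$\mathbb E\,\ell(h(u),u)\le r_J+\sum_{j=1}^J\Big(\frac{r_{j-1}w}{\beta_j}+\beta_j(1+\ln M_j)\Big).$$
Take $\beta_j=\sqrt{r_{j-1}w/(1+\ln M_j)}$. ∎

### A.5 Proof of Theorem 5.5

**First bound.** Take $J=1$, $r_1=\epsilon/2$ and $T=\lceil4nk/\epsilon\rceil$. The leaves are the profiles whose probabilities are multiples of $1/T$, and the root carries any profile. Put $f_\omega(u)=\ell(\sigma^\omega,u)-r_1$. This function is $2$-Lipschitz by (3), and Condition 2 holds by definition.

Rounding an NE to the grid moves it by at most $nk/T$, so (3) gives Condition 1. Since $\ln M_1\le nk\ln(T+1)$, the bound of Lemma 5.4 is at most $\epsilon$ when $\Lambda\ge Cn^2k\ln(nk/\epsilon)/\epsilon^2$.

**Second bound.** Take
$$J=\lceil\log_2(2/\epsilon)\rceil,\qquad r_j=2^{-j},\qquad T=\lceil2\ln(2nkJ^n)\rceil,\qquad T_j=4^jT .$$
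A node at depth $j\ge1$ is a sequence in $A^{T_j}$. Its parent is its prefix of length $T_{j-1}$, or the root if $j=1$. Its profile gives each player the empirical distribution of her actions in the sequence. The root carries any profile.

For a leaf $\omega$ and $\mathbf j=(j_1,\dots,j_n)\in\{1,\dots,J\}^n$, let $\sigma^{\omega,\mathbf j}$ be the profile in which player $l$ uses her strategy from the node $\omega_{j_l}$. Define
$$f_\omega(u)=\max_{\mathbf j}\big[\ell(\sigma^{\omega,\mathbf j},u)-r_{\min\mathbf j}\big].$$
This function is $2$-Lipschitz by (3).

*Condition 2.* For a player $i$ and an action $a_i'$, put $G(a)=u_i(a_i',a_{-i})-u_i(a)\in[-1,1]$. The gain $G(\sigma)=\mathbb E_{a\sim\sigma}G(a)$ is multilinear in $\sigma_1,\dots,\sigma_n$.

If $\sigma\in\operatorname{conv}\{\sigma^{\omega_j},\dots,\sigma^{\omega_J}\}$, then $G(\sigma)$ is therefore a convex combination of values $G(\sigma^{\omega,\mathbf j})$ with $\min\mathbf j\ge j$. Each of these is at most $r_j+f_\omega(u)$. Maximizing over $i$ and $a_i'$ gives the condition.

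*Condition 1.* Draw the entries of $\omega=(a^{(1)},\dots,a^{(T_J)})$ independently from an NE of $u$. All the individual actions $a_l^{(t)}$ are then independent.

Fix $i$, $a_i'$ and $\mathbf j$, and let $j=\min\mathbf j$. For a shift $\tau\in\prod_l\mathbb Z/T_{j_l}\mathbb Z$, put
$$Y_\tau=\frac1{T_j}\sum_{t=1}^{T_j}G\big(a_1^{(t+\tau_1)},\dots,a_n^{(t+\tau_n)}\big),$$
where the index of player $l$ is reduced modulo $T_{j_l}$ into $\{1,\dots,T_{j_l}\}$. No player's index repeats in this sum. So $Y_\tau$ is an average of $T_j$ independent variables in $[-1,1]$ with nonpositive mean.

The average of $Y_\tau$ over all shifts equals $G(\sigma^{\omega,\mathbf j})$. Jensen's inequality and Hoeffding's lemma give $\mathbb E\,e^{\lambda G(\sigma^{\omega,\mathbf j})}\le e^{\lambda^2/(2T_j)}$ for $\lambda\ge0$. Hence
$$\mathbb P\big[G(\sigma^{\omega,\mathbf j})>r_j\big]\le e^{-T_jr_j^2/2}=e^{-T/2}\le\frac1{2nkJ^n}.$$
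A union bound over $i$, $a_i'$ and $\mathbf j$ shows that some leaf has $f_\omega(u)\le0$.

*The estimate.* We have $\ln M_j=4^jTn\ln k$ and $2^J\le4/\epsilon$. The sum in Lemma 5.4 is dominated by a geometric series, so
$$\mathbb E\,\ell(h(u),u)\le\frac\epsilon2+C\sqrt{\frac{n^2JT\ln k}{\epsilon\Lambda}} .$$
Since $JT=O((n+\ln k)\ln^2(2/\epsilon))$, the second bound follows.

In both cases, integrating over $u\sim\mathcal D$ gives $\inf_{h\in\mathcal H_\Lambda}L_{\mathcal D}(h)\le\epsilon$ for every $\mathcal D$. ∎

### A.6 Proof of Theorem 5.6

**Part (a).** We use Assouad's hypercube argument. Let $q=\lfloor\log_2k\rfloor$ and $\eta=\min\{1/q,n/\Lambda\}$. Fix a surjection $\pi:\{1,\dots,k\}\to\{0,1\}^q$. For $x\in\{0,1\}^q$, define
$$u^x_i(a)=1-\eta\,\|x-\pi(a_i)\|_1,$$
and let $\mathcal D$ be uniform on these games.

Fix $h\in\mathcal H_\Lambda$. Let $e_l(x)$ be the probability under $h(u^x)$ that $\pi(a_i)_l\ne x_l$, averaged over the players $i$. The loss is at least the average regret, which equals $\eta\sum_le_l(x)$.

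If $x$ and $x'$ differ only in bit $l$, then $\|u^x-u^{x'}\|_{\max}=\eta$. So the averaged probability that $\pi(a_i)_l=1$ changes by at most $\Lambda\eta/(2n)\le1/2$. This gives $e_l(x)+e_l(x')\ge1/2$. Averaging over $x$ yields $L_{\mathcal D}(h)\ge q\eta/4$.

**Part (b).** We build a one-parameter family of games. As the parameter changes sign, an approximator must either oscillate very quickly or pass through a profile with large regret.

Let
$$R=\lceil\tfrac12\log_2\Lambda\rceil,\qquad b=\min\{\lfloor\log_2k\rfloor,2R\},\qquad w=\sqrt{b/\Lambda}\le1 .$$
Introduce binary variables $x_0,\dots,x_R$, and $y_j,z_j$ for $0\le j<R$. For a parameter $\theta\in[-w,w]$, give each variable $v$ an affine *advantage* $g_v$:
$$g_{x_0}=\theta,\qquad g_{y_j}=x_j-\tfrac13,\qquad g_{z_j}=x_j-\tfrac23,\qquad g_{x_{j+1}}=y_j-z_j-\tfrac12 .$$

Assign the $x$ variables to one group of $\lfloor n/2\rfloor$ players and the other variables to a disjoint group of the same size, with at most $b$ variables per player. This is possible because
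$$\lfloor n/2\rfloor\lfloor\log_2k\rfloor\ge\tfrac16\log_2|A|\ge2\log_2\Lambda\ge2R .$$
A player's action sets her variables through a fixed surjection. Her payoff is
$$u_i^\theta=\frac12+\frac1{4b}\sum_{v\text{ owned by }i}v\,g_v\ \in[0,1].$$

Under a mixed profile, let $p_v$ be the probability that $v=1$, and evaluate $g_v$ at these probabilities. No advantage depends on a variable with the same owner. So the regret of player $i$ is $\frac1{4b}\sum_{v\text{ owned by }i}\rho_v$, where
$$\rho_v=\max\{(1-p_v)g_v,\,-p_vg_v\}\ge0 .$$

Fix $h\in\mathcal H_\Lambda$ and view these quantities as functions of $\theta$ under $h(u^\theta)$. We have $\|u^\theta-u^{\theta'}\|_{\max}=|\theta-\theta'|/(4b)$, so each $p_v$ is $\Lambda/(8b)$-Lipschitz. For $v\ne x_0$, the advantage satisfies $|g_v|\le3/2$ and involves at most two variables, so $\rho_v$ is $\Lambda/(2b)$-Lipschitz.

Let $\mathcal D$ be the law of $u^\theta$ for uniform $\theta$. There are three cases.

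*Case 1: $\rho_{x_0}>w/12$ throughout $[-w,-w/2]$, or throughout $[w/2,w]$.* Then
$$L_{\mathcal D}(h)\ge\frac14\cdot\frac{w}{48b}=\frac1{192\sqrt{b\Lambda}}.$$

*Case 2: $\rho_v(\theta)>1/36$ for some $\theta$ and some $v\ne x_0$.* Then $\rho_v\ge1/72$ on a subinterval of length $b/(36\Lambda)\le w$. Hence
$$L_{\mathcal D}(h)\ge\frac1{2w}\cdot\frac b{36\Lambda}\cdot\frac1{288b}=\frac1{20736\sqrt{b\Lambda}}.$$

*Case 3: neither holds.* We derive a contradiction. Call $v$ *low* if $p_v\le1/6$ and *high* if $p_v\ge5/6$. A *crossing* of $v$ is an interval with $v$ low at one end and high at the other. Since Case 1 fails, $x_0$ has a crossing.

Since Case 2 fails, every other variable is high when its advantage is at least $1/6$, and low when its advantage is at most $-1/6$. This has two consequences:

- If $x_j$ is low or high, then $y_j$ and $z_j$ are both low or both high. So $x_{j+1}$ is low.
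- If $p_{x_j}=1/2$, then $y_j$ is high and $z_j$ is low. So $x_{j+1}$ is high.

By the intermediate value theorem, each crossing of $x_j$ splits into two crossings of $x_{j+1}$. Thus $p_{x_R}$ has total variation at least $\frac23\,2^R\ge\frac23\sqrt\Lambda$. But its Lipschitz constant allows at most $2w\Lambda/(8b)\le\frac14\sqrt\Lambda$, a contradiction.

So $V_\Lambda\ge c/\sqrt{b\Lambda}$. Finally, $b\le2\log_2\min\{k,\Lambda\}$. ∎

### A.7 Proof of Theorem 5.7

**Part (a)** is Theorem 5.3(b) applied to $\mathcal H_\Lambda$.

**Part (b).** We use a family of coordination games. Let $x_i=\mathbf 1[a_i=1]$. For $t\in[-1,2]$, put
$$u_i^t=\tfrac12+\tfrac14x_i(x_{3-i}-t)\qquad(i=1,2),$$
and give all other players payoff zero. If $p_i$ is the probability that $x_i=1$, then player $i\le2$ has regret
$$\tfrac14\max\{(1-p_i)(p_{3-i}-t),\ p_i(t-p_{3-i})\}.$$

We claim that every $h\in\mathcal H_\Lambda$ has loss above $1/72$ on some $u^t$. Suppose not. Then $p_1,p_2\ge17/18$ at $t=-1$, and $p_1,p_2\le1/18$ at $t=2$. Let $t_1$ be the first point with $\min\{p_1,p_2\}=2/3$. Let $t_2$ be a point with $\max\{p_1,p_2\}=1/3$, so that $t_2>t_1$. The regret formula gives
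$$\tfrac1{12}\big(\tfrac23-t_1\big)\le\tfrac1{72},\qquad\tfrac1{12}\big(t_2-\tfrac13\big)\le\tfrac1{72}.$$
Thus $t_2\le1/2\le t_1$, a contradiction.

By (3), the loss of $h$ on $u^t$ is Lipschitz in $t$ with constant $(2\Lambda+2)/4\le\Lambda$. So for uniform $t$, it exceeds $1/144$ with probability at least $1/(432\Lambda)$.

Let $\mathcal D_t$ put mass $144\epsilon\le1/2$ on $u^t$ and the rest on the zero game. A constant approximator has zero risk under $\mathcal D_t$. With probability $(1-144\epsilon)^m\ge e^{-288\epsilon m}$, the sample contains only the zero game, and the output is then independent of $t$.

Averaged over $t$, the learner therefore fails with probability at least $e^{-288\epsilon m}/(432\Lambda)$. This must be at most $\delta$, which gives the bound.

**Part (c).** We spread a hardest distribution over many well-separated games. A Lipschitz approximator can solve almost all of them, but the learner's average loss on the unseen ones stays close to $V$ or above it.

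*Step 1: a diffuse hard distribution.* The function $\mathcal D\mapsto\inf_{h\in\mathcal H_\Lambda}L_{\mathcal D}(h)$ is an infimum of weakly continuous functions on a weakly compact set. So it attains its supremum $V$ at some $\mathcal D^*$.

Let $s=\gamma V/16$ and $s'=\gamma/8$. Draw $u\sim\mathcal D^*$. Independently, draw $d$ variables $\xi_i(a)$ and $d/k$ variables $t_i(a_{-i})$, all independent and uniform on $[0,1]$. Let $\nu$ be the law of the game
$$v_i(a)=(1-s-s')\,u_i(a)+s\,\xi_i(a)+s'\,t_i(a_{-i}).$$
The last term does not affect any gain from deviating. Hence
$$\ell(\sigma,v)\ge(1-s-s')\,\ell(\sigma,u)-s .$$
For fixed $\xi$ and $t$, the map $u\mapsto v$ is $1$-Lipschitz from $\mathcal U$ to $\mathcal U$. So $u\mapsto h(v)$ belongs to $\mathcal H_\Lambda$ whenever $h$ does. It follows that

$$
L_\nu(h)\ge(1-s-s')V-s\ge(1-\gamma/4)V\qquad\text{for all }h\in\mathcal H_\Lambda. \tag{6}
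$$

*Step 2: small balls.* Put $\rho=2n/\Lambda$. We claim that every closed ball of radius $2\rho$ has $\nu$-mass at most $V^2/B$.

Given $u$ and $\xi$, membership in the ball confines each $t_i(a_{-i})$ to an interval of length $4\rho/s'$. So the mass is at most $(64n/(\gamma\Lambda))^{d/k}$. This proves the claim when the second term of $B$ is the larger.

Otherwise the first term is at least $1$, which means $4\rho\le s$. Given $u$, membership confines each $t_i(a_{-i})$ to an interval of length $(4\rho+s)/s'\le V$. Given $u$ and $t$, it confines each $\xi_i(a)$ to an interval of length $4\rho/s=128n/(\gamma V\Lambda)$. So the mass is at most $V^{d/k}/B\le V^2/B$.

*Step 3: a good approximator exists.* Let $M=\lfloor\gamma B/(32V)\rfloor$, so that $M\ge\gamma B/(64V)$. Draw $v^1,\dots,v^M$ independently from $\nu$, and let $\mathcal D$ be uniform on them.

Call $v^l$ *isolated* if no other point of the list is within $2\rho$ of it. By Step 2, the expected fraction of points that are not isolated is at most $MV^2/B\le\gamma V/32$. So with probability at least $7/8$, this fraction is at most $\gamma V/4$.

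Let $\sigma^l$ be an NE of $v^l$, let $\sigma^0$ be any profile, and put
$$h^*(u)=\sigma^0+\sum_{l:\ v^l\text{ isolated}}\max\Big\{0,\,1-\frac{\|u-v^l\|_{\max}}\rho\Big\}(\sigma^l-\sigma^0).$$
By Lemma A.1, $h^*\in\mathcal H_\Lambda$. It has zero loss at every isolated point. Thus $L_{\mathcal D}(h^*)\le\gamma V/4$ with probability at least $7/8$.

*Step 4: the learner does not find one.* Suppose the learner receives $m\le\gamma M/4$ games. Generate them by drawing $m$ uniform indices, independently of the list. Condition on these indices, on the games they select, and on the learner's randomness. This fixes the output $\hat h\in\mathcal H_\Lambda$.

The $M'\ge(1-\gamma/4)M$ unseen games are still independent with law $\nu$. The loss of $\hat h$ on each has mean $L=L_\nu(\hat h)$ and variance at most $L$. By (6), $L\ge(1-\gamma/4)V$. By Chebyshev's inequality, the average of these losses is below $(1-\gamma/4)L$ with probability at most
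$$\frac{16}{\gamma^2LM'}\le\frac{29}{\gamma^2VM}\le\frac{1856}{\gamma^3B}\le\frac18 .$$
Outside this event, $L_{\mathcal D}(\hat h)\ge(1-\gamma/4)^3V>(1-3\gamma/4)V$.

Combining this with Step 3, the excess risk exceeds $(1-\gamma)V\ge\epsilon$ with probability at least $3/4$. So some fixed list makes the learner fail with probability at least $3/4$. Hence
$$m_\Lambda(\epsilon,1/2)>\frac{\gamma M}4\ge\frac{\gamma^2B}{256V}.$$

*The sufficient condition on $\Lambda$.* Let $\Lambda\ge2^{21}n\gamma^{-4}$ and put $X=\gamma\Lambda/(64n)\ge2^{15}\gamma^{-3}$. Theorem 5.6(a) gives $V\ge n/(4\Lambda)$, so $VX\ge\gamma/256$. Since $d/k\ge4$, we get $B\ge(VX)^2X^2\ge2^{14}\gamma^{-3}$. ∎

### A.8 Proof of Corollary 5.8

(a) Theorem 5.5 gives $V_\Lambda\le\epsilon/2$. Apply Theorem 5.7(a) with $\gamma=1$ for the upper bound, and Theorem 5.7(b) for the lower bound.

For the other two parts, we apply Theorem 5.7(c) with $\gamma=1/2$. It gives
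$$m_\Lambda(\epsilon,1/2)>2^{-10}\Big(\frac{V_\Lambda\Lambda}{256n}\Big)^{d}$$
whenever $\epsilon\le V_\Lambda/2$ and the $d$-th power is at least $2^{17}$.

(b) Theorem 5.6(a) gives $V_\Lambda\ge2\epsilon$ and $V_\Lambda\Lambda\ge\frac14\min\{\Lambda,2\lfloor\log_2k\rfloor\}$. For large $C$ the base is at least $2$, and $d=2k^2$.

(c) By Theorem 5.6(b) and $n\le\Lambda^{1/3}$, the base is at least $c\Lambda^{1/6}/\sqrt{\ln\Lambda}$. For large $C$ this is at least $\Lambda^{1/7}$. The upper bound $\Lambda^{O(d)}$ follows from Theorem 5.3(a), inequality (4) and $\epsilon\ge1/\Lambda$. ∎

### A.9 Proof of Proposition 5.9

Let $\mathcal D$ be uniform on the games with $u_i(a)\in[2/3,1]$ when $a_i=1$, and $u_i(a)\in[0,1/3]$ otherwise. Let $\sigma^j$ be the profile in which every player chooses action $j$. On these games, $\sigma^1$ has loss zero and $\sigma^2$ has loss at least $1/3$.

With $\rho=2n/\Lambda$, put
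$$h(u)=\sigma^2+\max\Big\{0,\,1-\frac{\min_{v\in S}\|u-v\|_{\max}}\rho\Big\}(\sigma^1-\sigma^2).$$
Then $h\in\mathcal H_\Lambda$ and $L_S(h)=0$. A ball of radius $\rho$ has $\mathcal D$-mass at most $(6\rho)^d=(12n/\Lambda)^d$. So $h=\sigma^2$ on a set of mass at least $1/2$, and $L_{\mathcal D}(h)\ge1/6$. ∎
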